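# Clusters That Survive Deletion: A Characterization of Contracting Linkages

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical algorithm is *hereditary* if each cluster it finds is found again after points outside that cluster are deleted. This is the part of Ackerman and Ben-David's locality property that does not refer to levels. Contrary to their characterization, average-linkage, complete-linkage and Ward's method all fail it. We determine which algorithms satisfy it. A rich algorithm with binary output is hereditary if and only if its tree can be built by greedy merging under a *contracting* linkage function, one that never increases when a cluster grows. No consistency, continuity or scale invariance is assumed, and richness cannot be dropped. We also prove that locality and outer consistency together characterize the linkages that are contracting and monotonic, and we single out single-linkage by a converse of heredity.

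## 1. Introduction

Data sets are often pruned after they have been clustered. A biologist may find that a group of species forms a branch of a tree, discard some species outside the group, and run the algorithm again. She would like the branch to still be there. Which hierarchical algorithms can promise this?

Ackerman and Ben-David (2016) included this promise in a property that they called locality. Their main theorem states that locality and a second property, outer consistency, characterize the linkage-based algorithms. One would therefore expect every linkage-based algorithm to keep the promise. However, four points on a line suffice to make average-linkage, complete-linkage and Ward's method break it. Locality describes some other class of algorithms, and the purpose of this paper is to identify that class.

The answer is the class of greedy algorithms whose linkage function is contracting: adding points to two clusters can only bring them closer. Single-linkage is one member. There are many others, including algorithms that are sensitive to density.

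The hypotheses needed for this conclusion are weak. Suppose that an algorithm outputs a binary tree, that its clusters survive the deletion of outside points, and that any two data sets can be placed so that it separates them. The algorithm may work top-down or optimize a global objective. Its output need not have levels, and it may depend on the distances in an arbitrarily irregular way. We prove that one fixed ranking of pairs of clusters nevertheless reproduces its tree on every input, by greedy merging.

We then restore levels and outer consistency, and obtain a corrected form of the Ackerman–Ben-David theorem. Finally, we show that hereditary algorithms are subject to a form of chaining, and we characterize single-linkage among them.

## 2. Previous Work

The closest result is Lemma 11 of Ackerman and Ben-David (2016), which derives a linkage function from locality and outer consistency. Their proof ranks pairs of clusters by the levels at which the algorithm merges them. We take from them the properties studied here and the plan of constructing a linkage function as a ranking. The first part of our main theorem uses neither levels nor outer consistency, so the ranking has to be found by other means. Both parts add the conclusion that the linkage is contracting, and this is what makes the converse true.

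Earlier, Ackerman et al. (2010) studied locality for partitional algorithms, and Fisher and Van Ness (1971) introduced the related cluster omission condition. Those conditions delete whole clusters of a single partition, and our counterexample does not apply to them.

The term "contracting" follows the space-contracting methods of Lance and Williams (1967). Chen and Van Ness (1994) determine which members of the Lance–Williams parametric family are space-contracting. Their analysis starts from an agglomerative formula, whereas ours derives the agglomerative form from input-output behaviour.

Jardine and Sibson (1971) and Carlsson and Mémoli (2010) characterize single-linkage using numerical merge heights. Carlsson and Mémoli (2013) classify the excisive clustering schemes that are functorial under distance non-increasing injections. Their hypotheses, unlike heredity, constrain the response of an algorithm to changes in distances. Kuroda et al. (2026) study trees without heights on a fixed domain. They show that scale invariance, richness and consistency admit uncountably many methods when the trees need not be binary.

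Two ideas come from outside clustering. Heredity and the converse used in Section 6 are analogues of the contraction and expansion conditions of choice theory (Chernoff, 1954; Sen, 1971). Our main proof uses the extension property of random structures (Erdős and Rényi, 1963; Fagin, 1976).

## 3. Definitions

A *data set* $(X,d)$ consists of a finite non-empty set $X\subset\mathbb N$ and a symmetric function $d$ on $X\times X$ that is zero on the diagonal and positive elsewhere. As in Ackerman and Ben-David (2016), the triangle inequality is not required. We also write $d$ for its restrictions, and we put $d(A,B)=\min_{a\in A,b\in B}d(a,b)$. A data set is *tie-free* if different two-point subsets have different distances.

We think of the elements of $X$ as names. A *renaming* is an injection $X\to\mathbb N$, along which distances and clusters are transported. Two sets *overlap* if they intersect and neither contains the other.

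**Definition 1 (Dendrogram)** *A dendrogram of $X$ is a sequence of partitions of $X$, called its levels, that starts with the singletons and ends with $\{X\}$. Each level arises from the previous one by merging two members. The members of the levels are the clusters of the dendrogram.*

A dendrogram has $2|X|-1$ clusters, no two of which overlap. They form a binary tree. If a cluster is the disjoint union of two clusters, then these are its children. We allow one merge per level, which is no restriction in results that concern only the clusters.

## 4. Hierarchical Algorithms and Contracting Linkages

This section introduces the algorithms and the properties that appear in the characterization.

### 4.1 Hierarchical Algorithms

**Definition 2 (Hierarchical function)** *A hierarchical function $F$ maps each data set $(X,d)$ to a dendrogram of $X$, and commutes with increasing renamings. It is rich if, for any data sets $(X_1,d_1)$ and $(X_2,d_2)$ with disjoint domains, there is a common extension $\hat d$ such that $X_1$ and $X_2$ are clusters of $F(X_1\cup X_2,\hat d)$, and remain so after every renaming.*

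The first requirement says that $F$ sees only the distance matrix. It lets us apply $F$ to any finite linearly ordered set of points. The order of the rows may be used to break ties, and Proposition 6 shows that this must be permitted. Richness is the two-cluster case of the condition of Ackerman and Ben-David, with the extension required to work whatever the points are called.

### 4.2 Contracting Linkages

A *pair* is a triple $(A,B,d)$, where $A$ and $B$ are disjoint and non-empty and $(A\cup B,d)$ is a data set. We identify it with $(B,A,d)$. Its *sides* are $(A,d)$ and $(B,d)$. Its *sub-pairs* are the pairs $(A',B',d)$ with $A'\subseteq A$ and $B'\subseteq B$.

**Definition 3 (Linkage function)** *A linkage function is a map $\ell$ from pairs to a linearly ordered set. It is*

1. *contracting if $\ell(e)\le\ell(e')$ whenever $e'$ is a sub-pair of $e$;*
2. *monotonic if increasing distances between the two sides never decreases $\ell$;*
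3. *representation independent if it is invariant under renamings.*

If distances are confined to a countable set, such as the rationals, then there are countably many pairs and the values of $\ell$ can be taken to be positive reals.

The algorithm $L_\ell$ starts from the singletons and repeatedly merges the two current clusters with the least value of $\ell$. To break ties, let $\tau(A,B)$ list $\min A$ and $\min B$ in increasing order, and minimize $\bar\ell=(\ell,\tau)$ lexicographically. Different pairs of members of a partition have different values of $\bar\ell$. If $\ell$ is contracting or monotonic, then so is $\bar\ell$.

The following linkage functions have all three properties in Definition 3.

- **Single-linkage:** $d(A,B)$.
- **Size-discounted single-linkage:** $d(A,B)/(|A||B|)^\alpha$, for $\alpha>0$.
- **Sum-linkage:** $\big(\sum_{a\in A,b\in B}d(a,b)^{-p}\big)^{-1/p}$, for $p>0$. This is the merge rule of greedy additive edge contraction (Keuper et al., 2015), applied to the similarities $d^{-p}$.

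The corresponding algorithms are rich, since it suffices to place $X_1$ and $X_2$ far apart. They are not all the same. On the points $0,1,11,20$ of the line, single-linkage joins $11$ to $20$, while sum-linkage with $p=1$ joins $11$ to $\{0,1\}$.

### 4.3 Heredity and Locality

**Definition 4 (Heredity and locality)** *$F$ is hereditary if, for all $(X,d)$ and non-empty $Y\subseteq X$, every cluster of $F(X,d)$ contained in $Y$ is a cluster of $F(Y,d)$. It is local if, in addition, the non-singleton clusters of $F(X,d)$ contained in $Y$ appear in the same order in both dendrograms.*

Ackerman and Ben-David (2016, Definition 7) state locality for sets $Y$ that are unions of disjoint clusters of $F(X,d)$. Singletons are clusters, so every $Y$ qualifies. Their own use of locality, in the proof of their Theorem 25, deletes a single point in this way.

**Proposition 5** *Average-linkage, complete-linkage and Ward's method are not hereditary.*

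**Proof** Place $w,z,y,x$ at $0,10,21,33$ on the line. All three methods first merge $w$ with $z$. They next merge $y$ with $x$ rather than with $\{w,z\}$. The comparisons are $12<16$ for average-linkage, $12<21$ for complete-linkage, and $72<512/3$ for the increase in the sum of squares. Once $w$ is deleted, all three first merge $z$ with $y$, and $\{x,y\}$ is no longer a cluster. ■

The example is tie-free. So Lemma 21 of Ackerman and Ben-David (2016), which asserts that linkage-based algorithms are local, fails for these methods however ties are treated. The example is also an instance of their context sensitivity, which therefore does not by itself separate divisive algorithms from linkage-based ones.

They further require isometric data sets to receive isomorphic dendrograms even in the presence of ties. The next observation explains why we do not. It also shows our main argument in its simplest form.

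**Proposition 6** *If $F$ is hereditary, then there are two isometric data sets such that no isometry carries the clusters of one to the clusters of the other.*

**Proof** Suppose not. View a graph as a data set with distance $1$ on edges and $2$ on non-edges. Let $G$ be a six-vertex graph with no non-trivial automorphism (Erdős and Rényi, 1963). Then $F$ finds the same clusters in every copy of $G$. Two-point clusters are disjoint, and neither $G$ nor its complement is a matching. Hence some edge and some non-edge of $G$ are not clusters.

In a large random graph, with high probability, every two vertices play the role of this edge or this non-edge in an induced copy of $G$. By heredity such a graph has no two-point cluster, which is impossible. ■

### 4.4 Outer Consistency

**Definition 7 (Outer consistency)** *$F$ is outer consistent if every level $\Gamma$ of $F(X,d)$ is also a level of $F(X,d')$ whenever $d'\ge d$ and $d'$ agrees with $d$ inside each member of $\Gamma$.*

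With one merge per level, the levels are the $A$-cuts used by Ackerman and Ben-David.

## 5. Main Result

**Theorem 8** *Let $F$ be a rich hierarchical function.*

1. *$F$ is hereditary if and only if there is a contracting linkage function $\ell$ such that $F$ and $L_\ell$ have the same clusters on every data set.*
2. *$F$ is local and outer consistent if and only if $F=L_\ell$ for a contracting, monotonic linkage function $\ell$.*

*In both "only if" statements, $\ell$ can also be made representation independent, provided agreement is required only on those data sets on which $F$ commutes with all renamings.*

For example, if $F$ uses names only when two distances are equal, then a representation independent contracting linkage reproduces it on all tie-free data.

Section 5.1 constructs the linkage function, and Section 5.2 proves the converse. Section 5.3 shows that richness is needed.

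### 5.1 All Rich Hereditary Functions Come from Contracting Linkages

Throughout this subsection $F$ is rich and hereditary. We prove both parts together. In *Case 1* nothing more is assumed. In *Case 2*, $F$ is also local and outer consistent.

We rank pairs one at a time. At each step we need a pair that is merged in every context built from the pairs not yet ranked. If there were none, a large random data set would place every candidate merge in a context that forbids it, and $F$ would have no possible output.

A *partitioned data set* is a data set with a partition into at least two *blocks*. A subset is *crossing* if it is not contained in one block.

**Definition 9 (Winner)** *In Case 1, the winners of a partitioned data set are the inclusion-minimal crossing clusters found by $F$. In Case 2, the only winner is the crossing cluster that appears first.*

A winner always exists. Its two children are not crossing, so it meets exactly two blocks.

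**Lemma 10** *A winner remains a winner when blocks disjoint from it are deleted.*

**Proof** Let $W$ be a winner in $(X,d)$, and let $Y\supseteq W$ be a union of blocks. By heredity, $W$ and its children are clusters of $F(Y,d)$. So $W$ is a minimal crossing cluster there, which settles Case 1.

In Case 2, suppose that the first crossing cluster of $F(Y,d)$ is $W'\ne W$. Both are minimal, so they are disjoint. Let $\Gamma$ be the level of $F(X,d)$ at which $W$ appears, and let $\Gamma'$ be the level of $F(Y,d)$ at which $W'$ appears.

A member of $\Gamma$ that meets $W'$ is not crossing, so it lies in $Y$ and is a cluster of $F(Y,d)$. It is therefore a proper subset of $W'$. Thus $W'$ is a union of at least two members of $\Gamma$. Likewise, $W$ is a union of at least two members of $\Gamma'$.

By richness there is a $\hat d$ that agrees with $d$ on $W'$ and on $X\setminus W'$, and for which $\{W',X\setminus W'\}$ is a level. Put $d^*=\max(d,\hat d)$. Three applications of outer consistency show that $\{W',X\setminus W'\}$ and $\Gamma$ are levels of $F(X,d^*)$, and that $\Gamma'$ is a level of $F(Y,d^*)$. So $W$ appears before $W'$ in $F(X,d^*)$, but not in $F(Y,d^*)$. This contradicts locality. ■

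We next describe how to assemble large data sets from copies of small ones.

**Definition 11 (System)** *A system has a finite non-empty linearly ordered set of sites, and a data set $(A_u,d_u)$ at each site $u$. A bond between sites $u$ and $v$, possibly equal, is a positive matrix indexed by $A_u\times A_v$; its transpose is the same bond read from $v$ to $u$. Finitely many bonds between distinct sites are designated as links, and every site is an end of some link.*

A *pattern* consists of at least two disjoint blocks, each a copy of the data set at some site. The distances between any two blocks are given by a bond. A site may be used several times.

To apply $F$ to a pattern we must order its points. Choose an order of the blocks that is consistent with the order of their sites. List the points by their original names, and use the order of the blocks to order copies of the same name. We call the result an *arrangement*. Three facts are immediate.

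- Deleting blocks from an arrangement gives an arrangement.
- A pattern whose blocks are at distinct sites has only one arrangement.
- If no name occurs twice, then every arrangement simply lists the points by name.

Suppose that a pattern has three blocks $P,Q,R$, that $P$ and $Q$ are joined by a link, and that $P\cup Q$ is a cluster under every ordering of the points. Then we call the bonds from $P$ to $R$ and from $Q$ to $R$ *spacers*.

A pattern is *admissible* if each of its bonds is a link or a spacer. A bond is *obstructed* if it joins two blocks of some admissible pattern whose union contains no winner, in any arrangement.

**Lemma 12** *In every system, some link is not obstructed.*

**Proof** Every spacer is obstructed by the three-block pattern that defines it, because a crossing subset of $P\cup R$ or of $Q\cup R$ overlaps $P\cup Q$. Moreover, any two sites $u,w$, possibly equal, are joined by a spacer. To see this, take two blocks joined by a link at $u$, and apply richness to their union and a copy of $A_w$.

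Suppose that every link is obstructed, and fix an obstructing pattern for each link. Collect the spacers used in these patterns, together with one spacer for every two sites, equal or not. Fix a defining pattern for each spacer collected. Let $\mathcal B$ consist of the links and all bonds in these defining patterns. Then $\mathcal B$ is finite and contains a bond between any two sites. Each of its members is obstructed by a fixed pattern whose bonds all lie in $\mathcal B$. Let $k$ bound the number of blocks in these patterns.

Now take $m$ blocks at every site. For every two blocks, independently, choose the distances between them uniformly among the matrices that $\mathcal B$ provides for their sites.

Fix two blocks and condition on their bond. Among the other blocks there are $\lfloor(m-2)/k\rfloor$ disjoint tuples with the sites needed to complete the pattern that obstructs this bond. These tuples complete it independently, each with probability at least some $p>0$ that does not depend on $m$. So the probability that some two blocks have no completion is
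$$O\big(m^2(1-p)^{\lfloor(m-2)/k\rfloor}\big),$$
which is less than $1$ for large $m$.

Choose an outcome in which every two blocks have a completion, and arrange it. It has a winner, which lies in the union of two blocks. By Lemma 10, this is still a winner in the pattern that obstructs the bond between those blocks, a contradiction. ■

To make the linkage contracting, we will let a set compete against a copy of itself. Given a pair $(S,T,d)$, apply richness to two disjoint copies $S_1\cup T_1$ and $S_2\cup T_2$ of $(S\cup T,d)$. Call the resulting data set $Z$.

Let $G$ have three blocks $S,T_1,T_2$. The distances from $S$ to each $T_i$ are those of the given pair, and the distances between $T_1$ and $T_2$ are those of $Z$. List the points of $G$ by name, with each point of $T_1$ just before its copy in $T_2$.

**Lemma 13** *$G$ has a winner contained in $S\cup T_1$ or in $S\cup T_2$.*

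**Proof** Form a system with three sites carrying $S,T,T$, in this order. Its two links join the first site to each of the others, as in the given pair. By heredity, $S_1\cup T_1$ is a cluster of $Z\setminus S_2$ under every ordering. So the bond between $T_1$ and $T_2$ is a spacer, and $G$ is an admissible pattern in its only arrangement. If the claim failed, $G$ would obstruct both links, contrary to Lemma 12. ■

Call a pair $(A,B,d)$ a *split* if $A$ and $B$ are clusters of $F(A\cup B,d)$. Heredity has two consequences that we use repeatedly. First, any two disjoint clusters of $F(X,d)$ form a split. Second, if two blocks of a partitioned data set form a split, then the only possible crossing cluster inside their union is the union itself.

For a set $E$ of pairs, an *$E$-configuration* is a partitioned data set in which every two blocks form a split that belongs to $E$. The next lemma is the key step.

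**Lemma 14** *Let $E$ be a finite non-empty set of pairs that is closed under taking sub-pairs. Then $E$ has a member $e=(A,B,d)$, maximal in the sub-pair order, such that $A\cup B$ is a winner in every $E$-configuration in which two blocks form $e$.*

**Proof** Suppose not. Then every maximal $e=(A,B,d)$ occurs in an $E$-configuration $K_e$ in which $A\cup B$ is not a winner. In particular, all maximal pairs are splits.

Let $\mathcal L\subseteq E$ consist of all splits in $E$, together with all pairs $(A,B',d)$ such that $(A,B,d)$ is maximal and $\emptyset\ne B'\subseteq B$. Every non-maximal $f\in\mathcal L$ can be written as $(S,T',d)$ so that

1. $S$ is a cluster of $F(S\cup T',d)$, and
2. $f$ is a sub-pair of some $(S,T,d)\in\mathcal L$ with $T\supsetneq T'$.

Indeed, if $f=(A,B',d)$ with $(A,B,d)$ maximal, take $S=A$ and $T=B$. Condition 1 then follows from heredity. Otherwise $f=(A',B',d)$ is a split below a maximal $(A,B,d)$ with $A'\subsetneq A$, and we take $S=B'$ and $T=A$.

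We now build a system. For each data set that is a side of a member of $\mathcal L$, create two sites carrying it. If its domain is $A$, call these sites $A^-$ and $A^+$ and give them the values $-|A|$ and $|A|$. Order the sites by value, breaking ties arbitrarily. Each member of $\mathcal L$ supplies a link between each site of its first side and each site of its second. We show that every link is obstructed, which contradicts Lemma 12.

*Links supplied by a maximal pair $e=(A,B,d)$.* Regard $K_e$ as a pattern, with $A$ and $B$ at the ends of the link and every other block at either of its sites. All its bonds are links. No name occurs twice, so every arrangement is $K_e$ itself. Since $e$ is a split and $A\cup B$ is not a winner, $A\cup B$ contains no winner.

*Links supplied by a non-maximal pair $(S,T',d)$.* Apply Lemma 13 to the pair $(S,T,d)$ from condition 2. Suppose first that $G$ has a winner $W\subseteq S\cup T_1$. Delete points of $T_2$ so that only its copy $T_2'$ of $T'$ remains. Regard the result as a pattern, with $S$ and $T_2'$ at the ends of the given link and $T_1$ at $T^-$.

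Since $|T|>|T'|$, the site $T^-$ precedes both sites of $T'$. So the only arrangement of this pattern is the order inherited from $G$. The two bonds at $S$ are links. The third bond is a spacer, because $S_1\cup T_1$ is a cluster of the subset $S_1\cup T_1\cup T_2'$ of $Z$ under every ordering. Hence the pattern is admissible.

By heredity, $W$ is a cluster of this pattern. Suppose that the pattern also had a crossing cluster $W'\subseteq S\cup T_2'$. By heredity $W'$ would be a cluster of $S\cup T_2'$, so by condition 1 it would contain $S$. Then $W$ and $W'$ would intersect, while only $W$ meets $T_1$ and only $W'$ meets $T_2'$. Clusters cannot overlap, so the link is obstructed.

If instead $W\subseteq S\cup T_2$, shrink $T_1$ and put $T_2$ at $T^+$, which follows both sites of $T'$. The same argument applies. ■

Fix $n\ge2$ and a finite non-empty set $D$ of positive reals. Let $\mathcal E$ be the finite set of all pairs with names in $\{1,\dots,n\}$ and non-zero distances in $D$. Call $\lambda:\mathcal E\to\mathbb N$ *faithful* if, in every $\mathcal E$-configuration, the union of any two blocks that minimize $\lambda$ is a winner.

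**Lemma 15** *There is a faithful contracting $\lambda:\mathcal E\to\mathbb N$. In Case 2 it can be chosen monotonic as well.*

**Proof** Starting from $E=\mathcal E$, repeatedly remove the pair given by Lemma 14. Since this pair is maximal, $E$ stays closed under sub-pairs. Let $\lambda(e)$ be the step at which $e$ is removed. A pair is removed before its proper sub-pairs, so $\lambda$ is contracting. If $e$ minimizes $\lambda$ in a configuration, then all pairs of that configuration were still in $E$ when $e$ was chosen. So $\lambda$ is faithful.

In Case 2, let $\lambda^*(e)$ be the least value of $\lambda(e^+)$ over all $e^+\in\mathcal E$ obtained from $e$ by weakly increasing the distances between its sides. This function is monotonic. It is contracting, because an increase on a sub-pair extends to an increase on the pair.

To see that $\lambda^*$ is faithful, let $e=(A,B,d)$ minimize it in a configuration $K$, and let $\lambda^*(e)=\lambda(e^+)$. By outer consistency $e^+$ is a split. Replacing $e$ by $e^+$ therefore gives a configuration $K^+$, in which $e^+$ minimizes $\lambda$. So the winner of $K^+$ is $A\cup B$.

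Let $W$ be the winner of $K$, and let $\Gamma$ be the level at which it appears. If $W\ne A\cup B$, then no member of $\Gamma$ meets both $A$ and $B$. By outer consistency, $\Gamma$ is then a level for $K^+$ too. This forces the first crossing cluster of $K^+$ to lie inside $W$, a contradiction. Hence $W=A\cup B$. ■

It remains to combine these finite rankings.

**Lemma 16** *Both "only if" statements of Theorem 8 hold, as does its last assertion.*

**Proof** Let $\lambda_{n,D}$ be given by Lemma 15. Merge greedily according to it, on a data set $(X,d)$ with names at most $n$ and distances in $D$. If the current partition consists of clusters of $F(X,d)$, then it is an $\mathcal E$-configuration, and the next merge creates a winner. By induction, the run creates only clusters of $F(X,d)$, and so it creates all of them. In Case 2, the winner over a level of $F(X,d)$ is the cluster that $F$ creates next, so the run also reproduces the levels. All this holds however ties are broken.

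Take an ultrafilter on the indices $(n,D)$ that contains every set $\{(n,D):n\ge n_0,\ D\supseteq D_0\}$. Declare $e\preceq f$ if the set of indices at which both values are defined and $\lambda_{n,D}(e)\le\lambda_{n,D}(f)$ belongs to the ultrafilter. This is a total preorder on all pairs. Let $\ell(e)$ be the equivalence class of $e$.

On any finite set of pairs, $\ell$ induces the same comparisons as some $\lambda_{n,D}$. Hence $\ell$ is contracting, is monotonic in Case 2, and reproduces $F$ in the required sense on every data set.

For the last assertion, replace $\lambda_{n,D}(e)$ by its minimum $\lambda^\circ_{n,D}(e)$ over all renamings of $e$ into $\{1,\dots,n\}$. This preserves monotonicity. It also preserves contraction, since a renaming of a sub-pair extends to a renaming of the pair.

Suppose that $F$ commutes with all renamings of $(X,d)$, and that $e$ minimizes $\lambda^\circ_{n,D}$ in a partition of $X$ into clusters. Rename $X$ within $\{1,\dots,n\}$ so that $e$ attains its minimum. The renamed $e$ then minimizes $\lambda_{n,D}$ in the renamed configuration, so its union is a winner. Undoing the renaming shows that the union of $e$ is a winner. The argument above now applies to $\lambda^\circ_{n,D}$, and it yields a representation independent $\ell$. ■

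### 5.2 All Contracting Linkages Are Local

**Lemma 17** *If $\ell$ is contracting, then $L_\ell$ is local.*

**Proof** Let $C_1,\dots,C_r$ be the non-singleton clusters of $L_\ell(X,d)$ contained in $Y$, in order of appearance. Let $\Pi_s$ be the level just before $C_s$ appears. We follow the run on $Y$ until it creates $C_r$, and maintain the following invariant. For some $s$, the run has created exactly $C_1,\dots,C_{s-1}$ from this list, in order, and each of its current clusters lies inside a member of $\Pi_s$. The invariant holds initially with $s=1$.

The children $P,Q$ of $C_s$ are singletons or earlier members of the list. They belong to $\Pi_s$, so by the invariant they are current clusters of the run on $Y$. Suppose that this run next merges $S$ and $T$. If they lie in the same member of $\Pi_s$, the invariant persists with the same $s$. Otherwise they lie in distinct members $S^+$ and $T^+$, and
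$$\bar\ell(S^+,T^+,d)\le\bar\ell(S,T,d)\le\bar\ell(P,Q,d).$$
But $\{P,Q\}$ is the unique minimizer in $\Pi_s$. So $\{S^+,T^+\}=\{P,Q\}$, and hence $\{S,T\}=\{P,Q\}$. The run creates $C_s$, and if $s<r$ the invariant holds with $s+1$. ■

The next lemma is Lemma 22 of Ackerman and Ben-David (2016). We repeat the short argument to cover our tie-breaking rule.

**Lemma 18** *If $\ell$ is monotonic, then $L_\ell$ is outer consistent.*

**Proof** Increase distances between the members of a level $\Gamma$. At each step before $\Gamma$, the pair originally chosen lies inside a member of $\Gamma$ and keeps its value of $\bar\ell$. No competing pair decreases in value. By induction, the two runs agree up to $\Gamma$. ■

This completes the proof of Theorem 8.

### 5.3 Necessity of Richness

Without richness, a hereditary function need not be greedy at all.

**Proposition 19** *There is a hereditary hierarchical function whose clusters are not those of $L_\ell$ for any linkage function $\ell$.*

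**Proof** The *colours* of a set are those of the numbers $1,2,3,4$ that occur as distances in it. We read colours cyclically, and call a set *mixed* if it has colours $1$ and $3$, or $2$ and $4$. For a colour $c$, give $(A,B,d)$ the first of the following ranks that applies:

- rank $0$, if $d(A,B)\le4$;
- rank $1$, if $A\cup B$ is mixed;
- rank $2$, if $A\cup B$ has colour $c$;
- rank $3$, otherwise.

Let $\ell_c$ compare pairs by rank, and then by $d(A,B)$. It is contracting. Put $c(X)=i$ if the set of colours of $X$ is $\{i\}$ or $\{i,i+1\}$, and put $c(X)=1$ if $X$ is mixed or has no colours. Define $F(X,d)=L_{\ell_{c(X)}}(X,d)$.

To check heredity, let $C\subseteq Y\subseteq X$, where $C$ is a non-singleton cluster of $F(X,d)$. By Lemma 17, $C$ is a cluster of $L_{\ell_{c(X)}}(Y,d)$, with the same children. The merges of rank $0$ form an initial part of the run that does not depend on $c$. So if $C$ is created at rank $0$, it is a cluster of $F(Y,d)$.

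Otherwise it suffices to show that $c(Y)=c(X)$. After the merges of rank $0$, each colour of $X$ occurs inside a current cluster. If $X$ is mixed, then all later merges have rank $1$, so $C$ and $Y$ are mixed. If $X$ has colours but is not mixed, then all later merges have rank $2$, so $C$ and $Y$ have colour $c(X)$. If $X$ has no colours, neither does $Y$. In each case $c(Y)=c(X)$.

Now take disjoint two-point sets $A_1,\dots,A_4$, where $A_i$ has internal distance $i$ and all distances between different sets are $6$. Add a point $z$ at distance $5$ from all the others. On $X_i=A_i\cup A_{i+1}\cup\{z\}$, the proper non-singleton clusters of $F$ are $A_i$, $A_{i+1}$ and $A_i\cup\{z\}$.

Suppose that $L_\ell$ finds the same clusters. Let $m_i$ be the larger of the values of $\bar\ell$ on the merges that create $A_i$ and $A_i\cup\{z\}$. When either merge is made in $X_i$, it is preferred either to merging the two points of $A_{i+1}$, or to merging $A_{i+1}$ with $z$. Hence $m_1<m_2<m_3<m_4<m_1$, a contradiction. ■

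## 6. Chaining and Single-Linkage

Heredity does not by itself favour short distances over long ones. Call $F$ *normal* if, on every tie-free data set of three points, the two closest points form a cluster.

Theorem 8 shows that normal hereditary algorithms share a form of the chaining of single-linkage. Once a cluster contains a two-point cluster, it contains everything that can be reached from it by shorter steps.

**Corollary 20** *Let $F$ be rich, hereditary and normal. If $\{x,y\}\subseteq C\subsetneq X$ are clusters of $F(X,d)$, then $d(C,X\setminus C)\ge d(x,y)$.*

**Proof** Let $\ell$ be given by part 1 of Theorem 8. Consider two pairs of singletons, on different sets of names, at distances $s<t$. If they share a name, complete them to a triangle whose third side exceeds $t$. Normality shows that the first pair has the smaller value of $\bar\ell$. If they share no name, the same conclusion follows by passing through a pair that shares one name with each and has distance between $s$ and $t$.

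Suppose that $u\in C$, $v\notin C$ and $d(u,v)<d(x,y)$. Just before $L_\ell$ merges $x$ with $y$, the points $u$ and $v$ lie in different current clusters $U$ and $V$. Then
$$\bar\ell(U,V,d)\le\bar\ell(\{u\},\{v\},d)<\bar\ell(\{x\},\{y\},d),$$
contrary to the greedy rule. ■

What distinguishes single-linkage is that outside points cannot cooperate to destroy a cluster. In the example of Section 4.2, sum-linkage keeps $\{11,20\}$ in the presence of either $0$ or $1$, but not in the presence of both.

**Definition 21 (Pointwise)** *$F$ is pointwise if the following holds for every tie-free $(X,d)$. A non-empty set $C\subsetneq X$ is a cluster of $F(X,d)$ if and only if it is a cluster of $F(C\cup\{x\},d)$ for every $x\in X\setminus C$.*

**Theorem 22** *A hierarchical function is normal and pointwise if and only if it has the same clusters as single-linkage on every tie-free data set.*

**Proof** Single-linkage is normal. On tie-free data, a non-singleton set $C$ is one of its clusters exactly when the longest edge of a minimum spanning tree of $C$ is shorter than $d(C,\{x\})$ for every $x\notin C$. So it is also pointwise.

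Conversely, let $F$ be normal and pointwise. Then $F$ is hereditary on tie-free data. Let $(X,d)$ be a smallest tie-free data set on which $F$ and single-linkage have different clusters. By normality, $|X|\ge4$.

Since both functions are pointwise, they have the same clusters of size at most $|X|-2$. They also have equally many clusters. So single-linkage has a cluster $X\setminus\{z\}$ and $F$ has a cluster $X\setminus\{a\}$, where $a\ne z$.

The children of $X\setminus\{z\}$ under single-linkage are clusters of $F$, and the only proper cluster of $F$ that contains $a$ is $\{a\}$. These children are therefore $\{a\}$ and $B=X\setminus\{a,z\}$. If $b\in B$ is nearest to $a$, it follows that $d(a,b)$ is less than both $d(a,z)$ and $d(\{z\},B)$.

Add a point $y$, keeping the data tie-free, so that
$$d(a,b)<d(a,y)<d(y,z)<d(\{z\},B)<d(\{y\},B).$$
Take the blocks $B,\{a\},\{y\},\{z\}$, and let $W$ be a minimal crossing cluster of $F$ on the enlarged data set. It lies in the union of two blocks. We exclude all six possibilities by heredity.

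- If $W\subseteq B\cup\{a\}$, then it overlaps the cluster $B\cup\{z\}$ of $F(X,d)$.
- If $W\subseteq B\cup\{y\}$ or $W\subseteq B\cup\{z\}$, then it overlaps $\{y,z\}$. This set is a cluster of $F(B\cup\{y,z\},d)$, because $F$ is normal and pointwise.
- If $W=\{a,y\}$ or $W=\{a,z\}$, then normality fails on $W\cup\{b\}$.
- If $W=\{y,z\}$, then normality fails on $W\cup\{a\}$.

This contradiction completes the proof. ■

## 7. Conclusions

Among rich algorithms with binary output, those whose clusters survive the deletion of outside points are exactly the contracting linkages. In particular, a rich divisive or optimization-based method can have this property only if it coincides with a greedy agglomerative one. Locality and outer consistency characterize the monotonic members of this class.

For a user, the characterization describes a trade-off. Insisting on heredity rules out average-linkage, complete-linkage and Ward's method, and it entails the chaining of Corollary 20. It does not force the use of single-linkage, since methods such as sum-linkage are hereditary and take density into account. Single-linkage is forced once one also requires that a set which is a cluster against each outside point separately be a cluster against all of them together.
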